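\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Maj}{\operatorname{Maj}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Throughput and Latency of Arbitrarily Many Unicast Flows in Coded Networks with Constant Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much buffer space a network of erasure links needs when it carries many unicast flows. Suppose that the paths and rates are known, that every link is loaded at least $\delta$ below its capacity, and that the nodes follow a precomputed timetable. We show that the buffer per link can be bounded in terms of $\delta$ alone, whatever the topology, the path lengths and the number of flows. With two hop-by-hop acknowledgments per block, $O(\delta^{-1}\log(1/\delta))$ packets per link suffice for lossless delivery. If the degrees are bounded and the erasure probabilities are bounded away from one, then $O(1/\delta)$ packets suffice, and a flow with rate $r$ and $h$ hops has mean delay $O(1/r+h/\delta)$. Both of these orders are optimal in the worst case. With no feedback, $O(\delta^{-2}\log(1/\delta))$ packets per link suffice for arbitrarily small error probability. This holds even for one-bit packets, and extends to discrete memoryless links with bounded alphabets.
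\end{abstract}

\section{Introduction}\label{sec:intro}

A router needs memory for two reasons. It has to hold data while a link is losing packets, and it has to hold data while other flows are using the link. Torabkhani, Vellambi and Fekri \cite{TVF} start from the observation that the memory of a router is divided among thousands of flows, so that each flow gets very little. They then study one flow on a line, under block-based random linear coding with acknowledgments, and estimate its throughput and delay by an iterative approximation. Here we take up the question behind their study. If a lossy network is to carry all of its flows at nearly full load, must its buffers grow with the number of flows or with the length of their paths?

For a single session much is known. Random linear coding over large fields attains the finite-buffer throughput when the cost of coding headers is ignored \cite{Lun,VTF,HKM}. With feedback, the throughput of a line stays positive as the line grows \cite{Martin}. Without feedback and with a fixed alphabet, relays that process blocks of bounded length fall to the zero-error capacity \cite{NFT}, which is zero for an erasure link. The constant-rate schemes of \cite{NFT,Yang} use buffers that are logarithmic in the number of hops.

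For many flows, finite-buffer backpressure policies are analyzed in \cite{GLS,LMS}. They work online, but they keep a queue for each flow, and the buffer sizes in their guarantees grow with the network. Bhadra and Shakkottai \cite{BS} use coding to share buffer space along a path, in a limit with many flows and long paths. For \emph{error-free} links, Leighton, Maggs and Rao \cite{LMR} proved that precomputed schedules need only constant queues. Andrews et al.\ \cite{Andrews} extended this to steady flows, with delay $O(1/r+h)$ for a flow of rate $r$ and $h$ hops, where the constants depend on the spare capacity. These schedules do not tolerate losses, since a late packet has no slot in which to continue.

This work proves that constant buffers suffice on unreliable links, and that they suffice even without feedback. We assume unicast flows with known paths and rates, a spare capacity of at least $\delta$ on every link, and a timetable computed in advance. Only data is charged to the buffers.
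\begin{itemize}
\item[1.] With hop-by-hop feedback, $O(\delta^{-1}\log(1/\delta))$ packets per link suffice in every erasure network (Theorem~\ref{thm:fb}). For bounded degrees and erasure probabilities bounded away from one, the buffer is $O(1/\delta)$ and the mean delay is $O(1/r+h/\delta)$. Neither order can be improved in the worst case (Section~\ref{sec:limits}).
\item[2.] Without feedback or headers, $O(\delta^{-2}\log(1/\delta))$ packets per link suffice, for every packet length and every target error probability (Theorem~\ref{thm:nofb}). The same holds, in bits, for discrete memoryless links with bounded alphabets.
\end{itemize}

Neither statement reduces to the case of one flow. A link may carry far more flows than its buffer has bits, so the buffer cannot be divided among them. Time sharing among link-disjoint paths also fails, because arbitrarily many paths can intersect pairwise while each link lies on only two of them. Without feedback there is a further conflict. Errors accumulate along a long path unless packets of the same flow meet and repair each other, whereas small buffers call for packets to be scattered in time. We resolve it with a timetable that permits prescribed meetings and exceeds the mean load of each link by only an additive constant.

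Section~\ref{sec:model} defines the model, and Section~\ref{sec:limits} gives the lower bounds. We construct the timetable in Section~\ref{sec:timetable}. Sections~\ref{sec:fb} and~\ref{sec:nofb} use it to obtain the buffer size and the delay with and without feedback. Finally, Section~\ref{sec:disc} discusses the scope of the results.

\section{Problem Statement and Network Model}\label{sec:model}

The network is a finite directed graph, possibly with cycles. A packet is a string of $\ell\ge1$ bits. In each epoch, each link $e$ accepts one packet and erases it with probability $\ve_e$. Erasures are independent over links and epochs, and are seen by the receiving node. We write $c_e=1-\ve_e$ for the capacity of $e$. Feedback, when it is available, is hop-by-hop, instantaneous and lossless, as in \cite{TVF}.

There are finitely many flows. Flow $f$ has a path of $h_f$ distinct links and a rate $r_f>0$. Its source generates packet $k=0,1,\ldots$ at time $k/r_f$. The \emph{delay} of a packet is the time from its generation until the sink decodes it. For some $0<\delta\le1/2$, we assume that
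\begin{equation}\label{eq:load}
\sum_{f:\,e\text{ lies on the path of }f} r_f\le c_e-\delta\qquad\text{for every link } e,
\end{equation}
after deleting unused links. Every multicommodity flow decomposes into paths. Hence \eqref{eq:load} covers the whole multicommodity flow region for the capacities $\max\{c_e-\delta,0\}$.

Each link has a buffer of $m$ packets, that is, $m\ell$ bits, at its head. Between epochs, all that a node remembers about data in transit must lie in the buffers of its incoming links. The node may compute arbitrary functions of their contents. The source and the sink of a flow have unlimited storage for that flow. We do not charge for the clock, for tables and codes fixed in advance, or for shared random coding coefficients. Nor do we charge for records that are determined by these and by the erasures. The problem is to find how small $m$ can be.

We use the following notation. The largest number of links that meet a node is $\Delta$, and
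\[
c_*=\min_e c_e\ge\delta,\qquad \Gamma=\min\{1/\delta,\ \Delta/c_*\}.
\]
Packets are added bitwise modulo two. Logarithms without a base are natural. Constants denoted by $C,C_0,C_1,\ldots$, and those hidden in $O(\cdot)$, are absolute unless we say otherwise.

\section{Limits on Buffer Size and Delay}\label{sec:limits}

A single flow already forces a buffer of order $1/\delta$ and a delay of order $h/\delta$. These orders are familiar from the queueing analysis of lines \cite{Lun,VTF,DPK}. We include a cut-set proof that covers all codes and all feedback in our model.

\begin{prop}\label{prop:lower}
Consider a line $v_0,\ldots,v_h$ of $h\ge2$ links with erasure probability $1/2$ and buffers of $m\ge1$ packets. Let it carry independent uniform packets at rate $r=1/2-\delta$, where $\delta\le1/10$.
\begin{itemize}
\item[(a)] Reliable communication requires $m\ge1/(100\delta)$.
\item[(b)] If the sink never outputs a wrong packet, the long-run average of the expected delays is at least $(h-1)/(100\delta)-2$, whatever the value of $m$.
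\end{itemize}
\end{prop}

\begin{IEEEproof}
Let $A$ and $B$ count the unerased packets on two different links during $W$ epochs. Then $A-B$ is a sum of $2W$ independent uniform terms $\pm1/2$. Its second moment is $W/2$ and its fourth moment is at most $3(W/2)^2$. H\"older's inequality gives $\Ex|A-B|\ge\sqrt{W/6}$, so
\begin{equation}\label{eq:min}
\Ex\min\{A,B\}\le W/2-\sqrt W/5 .
\end{equation}
Throughout, we condition on all erasures and all randomness of the protocol.

(a) Merge $v_2,\ldots,v_h$ into the sink, and divide time into windows of $W=100m^2$ epochs. Given its past, what the sink sees in a window is determined by the unerased packets on link 2. It is also determined by the unerased packets on link 1 together with the buffer of $v_1$ at the start of the window. Its entropy per window is therefore at most $\ell(W/2-\sqrt W/5+m)=\ell(W/2-m)$. Fano's inequality gives $r\le1/2-1/(100m)$.

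(b) Let $\sqrt W=\lfloor1/(10\delta)\rfloor$. Take $h-1$ consecutive windows that end at time $t$, and condition also on the packets generated before them. In window $i$, choose whichever of the links $i$ and $i+1$ has fewer unerased packets. The chosen indices are nondecreasing. By induction on $i$, the packets received on the chosen links determine the states of all nodes downstream of the current chosen link. So the observation of the sink up to time $t$ has entropy at most $\ell(h-1)(W/2-\sqrt W/5)$.

An observation that determines $k$ new packets has probability at most $2^{-k\ell}$. Thus at most $(h-1)(W/2-\sqrt W/5)$ new packets are delivered on average, while at least $r(h-1)W-1$ are generated. The expected number of undelivered packets at time $t$ is at least
\[
(h-1)(\sqrt W/5-\delta W)-1\ge (h-1)/(200\delta)-1 .
\]
Sum over $t$, divide by the number of packets generated, and use $r\le1/2$.
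\end{IEEEproof}

A delay of order $1/r_f$ is also unavoidable. If $N$ flows of rate $1/(4N)$ share one such link, they generate $N$ packets at a time. By the counting used in (b), on average at most half of these are delivered in the next $N$ epochs.

\section{A Framework for Many Flows: Balanced Timetables}\label{sec:timetable}

In this section there is no noise, and time is measured in \emph{frames}. Later a frame will consist of $w$ epochs.

A \emph{bundle} is a set of \emph{threads} that follow the same path. Each thread carries one packet, whose contents may be rewritten along the way. A \emph{gate} $(x,Q)$ requires that the threads in a set $Q$, all from one bundle, cross the $x$-th link of the path in the same frame. They can then be processed together at the head of that link. We call a bundle \emph{slow} if, for every interval of $L$ consecutive hops, each connected component formed by the gates in that interval has at most $4L^{1/12}$ threads. A single thread with no gates is a slow bundle. A \emph{timetable} specifies the frame $\tau_p(x)$ in which thread $p$ crosses its $x$-th link.

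\begin{thm}\label{thm:table}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that each flow $f$ sends copies $k=0,1,\ldots$ of a slow bundle with $N_f$ threads. Let $s_f>0$ be real numbers and let $d\ge1$ be an integer. Then there is a timetable such that:
\begin{itemize}
\item[(a)] $d\le\tau_p(x+1)-\tau_p(x)\le d+2$ for every thread and every pair of consecutive hops;
\item[(b)] all gates are respected;
\item[(c)] each thread $p$ in copy $k$ of flow $f$ has $\tau_p(1)\ge ks_f$ and $\tau_p(h_f)+1\le(k+1)s_f+C_0(dh_f+N_f^8)$;
\item[(d)] in each frame, each link $e$ carries at most $C_0+\sum_f N_f/s_f$ threads, where the sum is over the flows that use $e$, and at most $C_0$ of these threads belong to any one bundle.
\end{itemize}
\end{thm}

We start with a random timetable that has the right expected loads, and remove its randomness one scale at a time. This plan, and the device of giving each scale its own hops at which to change the waiting time, follow Rothvo\ss\ \cite{Roth}. To obtain an additive error in (d), we replace the local lemma used there by the recent solution of the Koml\'os problem, due to Guo, Fang and Lu \cite{GFL}. We use it in the form proved by Karingula and Lovett \cite[Theorem 1.2]{KL}: \emph{for any finitely many real vectors $u_i$ with $\|u_i\|_2\le1$, in any finite dimension, there are signs such that $\|\sum_i\pm u_i\|_\infty\le36$.} The halving argument of \cite{LSV} gives the following consequence.

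\begin{lem}\label{lem:round}
Let $\xi_1,\ldots,\xi_n$ be random variables with finite ranges. Let $g_i$ be vector-valued functions with $\|g_i(a)\|_2\le R$ for all $i$ and $a$. Then there are values $a_i$ in the range of $\xi_i$ such that
$\|\sum_i(g_i(a_i)-\Ex g_i(\xi_i))\|_\infty\le72R$.
\end{lem}

\begin{IEEEproof}
First let all probabilities be multiples of $2^{-k}$. Write each mean as the average of a list of $2^k$ vectors, and pair the entries within each list. Keeping one entry of every pair $(g,g')$ changes the sum of the averages by $2^{-k}\sum\pm(g-g')$. A suitable choice of signs makes this at most $36\cdot2^{1-k}R$ in every coordinate. Repeat until each list has one entry. The errors add up to at most $72R$. General probabilities follow by a limit, since there are finitely many choices of $(a_i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:table}]
It suffices to treat finitely many copies for each flow. Indeed, (a) and (c) confine each $\tau_p(x)$ to a finite set, so a diagonal argument gives the infinite timetable.

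\emph{Step 1: The random timetable.} Let $L_j=8^{j+1}$, and let $J_f$ be the least positive integer with $L_{J_f}\ge\max\{h_f,N_f^{12}\}$. Give copy $k$ of flow $f$ an independent release frame $\sigma=\lceil(k+U)s_f\rceil$, where $U$ is uniform on $[0,1)$. For each of its threads, put
\begin{equation}\label{eq:tau}
\tau_p(x)=\sigma+(d+1)x+\sum_{j=1}^{J_f}\phi_{p,j}(x).
\end{equation}

To define the offset $\phi_{p,j}$, write $A=4^j$. Let $y_j(x)$ count the integers in $[1,x]$ that are congruent to $2^{j-1}$ modulo $2^j$. For $\kappa\ge0$, let $H_{j,\kappa}$ be the set of hops $x$ with
\[
4A(\kappa-1)\le y_j(x)<4A(\kappa+1).
\]
This is an interval of at most $8A\cdot2^j=L_j$ hops. Give each thread a variable $U_{p,j,\kappa}$ that is uniform on $\{0,\ldots,2A-1\}$. Threads connected by the gates in $H_{j,\kappa}$ share this variable. Apart from this sharing, all variables are independent. If $y_j(x)=4A\kappa+u$ with $0\le u<4A$, set
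\begin{equation}\label{eq:phi}
\psi=\big(\min\{U_{p,j,\kappa},4A-u\}+\min\{U_{p,j,\kappa+1},u\}\big)\bmod 2A,\qquad
\phi_{p,j}(x)=\min\{\psi,\,2A-1-\psi\}.
\end{equation}
At least one of $u$ and $4A-u$ is at least $2A$. So one of the two independent summands is uniform modulo $2A$, and $\phi_{p,j}(x)$ is uniform on $\{0,\ldots,4^j-1\}$. We also put $\phi_{p,0}=0$.

\emph{Step 2: Every outcome satisfies (a)--(c).} When $u$ increases by one, the first summand in \eqref{eq:phi} falls by zero or one, and the second rises by zero or one. The formula at $(\kappa,4A)$ agrees with the formula at $(\kappa+1,0)$. So $\phi_{p,j}$ changes by at most one when $y_j$ increases by one. Only one of the counters $y_j$ increases from $x$ to $x+1$, which proves (a).

The hop $x$ in \eqref{eq:phi} lies in both $H_{j,\kappa}$ and $H_{j,\kappa+1}$. Thus the threads of a gate at $x$ share both variables, which proves (b). By the minimality of $J_f$, the offsets add up to at most $\frac43 4^{J_f}\le\frac43\max\{4,h_f^{2/3},N_f^8\}$. This proves (c).

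\emph{Step 3: Expected loads.} Call each link a \emph{resource}, and also each pair of a link and a bundle. A \emph{crossing} $(p,x)$ uses two resources, and a thread uses any given resource at most once.

For each flow, the expected number of copies released in a given frame is at most $1/s_f$. The offsets are independent of the release frames and have the same law in every copy. Hence the expected load of link $e$ in any frame is at most $\sum_fN_f/s_f$. The uniform offset at scale $J_f$ shows that one bundle contributes at most $N_f4^{-J_f}\le1$ to this expectation. It remains to fix the variables so that the load of every resource in every frame is within a constant of its expectation.

\emph{Step 4: Fixing the variables.} Go through $j$ in decreasing order. For each $j$, perform three rounds. The first fixes the release frames of the flows with $J_f=j$. The second fixes the variables $U_{p,j,\kappa}$ with even $\kappa$, and the third fixes those with odd $\kappa$. Probabilities below are conditional on all earlier rounds.

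In one round, the formula for a given $\tau_p(x)$ involves at most one of the variables being fixed. If it involves none, the law of $\tau_p(x)$ does not change. If it involves one, put $\tilde\tau_p(x)=\tau_p(x)-\phi_{p,j-1}(x)$. Both before and after the round, $\phi_{p,j-1}(x)$ is uniform and independent of $\tilde\tau_p(x)$. Therefore
\begin{equation}\label{eq:smooth}
\Pr[\tau_p(x)=n]=4^{1-j}\Pr[\,n-4^{j-1}<\tilde\tau_p(x)\le n\,].
\end{equation}

For a variable $\xi$ of this round and a value $a$, define a vector $g_\xi(a)$ as follows. It has a coordinate for each resource $\rho$ and each dyadic interval $I$ of integers of length at most $4^{j-1}$. That coordinate is the sum of $\Pr[\tilde\tau_p(x)\in I\mid\xi=a]$ over the crossings that involve $\xi$ and use $\rho$. Only finitely many coordinates can be nonzero.

The variable $\xi$ affects at most $s=4L_j^{1/12}$ threads, each on at most $L_j$ hops. For a release frame this follows from the choice of $J_f$, and for the other variables it follows from slowness. There are $2j-1$ dyadic lengths, so
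\[
\|g_\xi(a)\|_\infty\le s,\qquad \|g_\xi(a)\|_1\le4jsL_j,\qquad\text{and hence}\qquad \|g_\xi(a)\|_2\le8\sqrt j\,L_j^{7/12}.
\]
Fix the variables of the round by Lemma~\ref{lem:round}. The interval in \eqref{eq:smooth} is a disjoint union of at most $4j$ dyadic intervals. So the expected load of each resource in each frame changes by at most
\[
4^{1-j}\cdot4j\cdot72\cdot8\sqrt j\,L_j^{7/12}=O\big(j^{3/2}2^{-j/4}\big).
\]
The sum over all rounds is bounded by an absolute constant. After the last round the timetable is deterministic, and (d) follows.
\end{IEEEproof}

\section{Computation of Network Parameters with Feedback}\label{sec:fb}

As in \cite{TVF}, each buffer will be divided into $M$ blocks, and each block will be sent by random linear coding until it is acknowledged. The difference is that a block mixes the packets of many flows, and is decoded and regrouped at every node.

\begin{thm}\label{thm:fb}
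Assume \eqref{eq:load}. There is a protocol with two one-bit acknowledgments per block and buffers of
\[
m\le C\delta^{-1}\log(2\Gamma)
\]
packets per link that delivers every packet correctly. The delay $D$ of each packet of flow $f$ satisfies
\[
\Pr\big[D>1/r_f+Ch_f\delta^{-1}\log(2\Gamma)+t\big]\le e^{-\delta t/C}\qquad\text{for all }t\ge0 .
\]
\end{thm}

We will express completion times as a maximum over chains of dependent blocks, as in the last-passage analysis of tandem queues \cite{Martin}. A chain may return to the same link. We handle this with the splitting argument of van den Berg and Kesten \cite{BK}.

\begin{lem}\label{lem:bk}
Let $(X_t)$ be a finite collection of independent real random variables, and let $\mathcal F_1,\ldots,\mathcal F_k$ be nonempty families of index sets. Put $Y_i=\max_{A\in\mathcal F_i}\sum_{t\in A}X_t$. Let $V$ be the maximum of $\sum_i\sum_{t\in A_i}X_t$ over pairwise disjoint sets $A_i\in\mathcal F_i$, with $\max\emptyset=-\infty$. Then $\Ex e^{\theta V}\le\prod_i\Ex e^{\theta Y_i}$ for every $\theta>0$.
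\end{lem}

\begin{IEEEproof}
For one index $t$ at a time, replace $X_t$ in the $i$-th sum by an independent copy $X_t^{(i)}$. Condition on all other variables. Since $t$ lies in at most one $A_i$, the maximum changes from $\max\{b_0,\max_i(b_i+X_t)\}$ to $\max\{b_0,\max_i(b_i+X_t^{(i)})\}$, for some constants $b_i\in[-\infty,\infty)$. In the second expression, keep only $b_0$ and the term $i\ge1$ with the largest $b_i$. What remains has the law of the first expression. So each replacement increases the maximum stochastically. When all indices have been replaced, drop the disjointness condition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fb}]
\emph{Step 1: The protocol.} Let $w=\lceil2(C_0+3)/\delta\rceil$. Apply Theorem~\ref{thm:table} with $N_f=1$, $s_f=1/(wr_f)$ and an integer $d$ chosen below. Block $(e,n)$ consists of the packets assigned to link $e$ in frame $n\ge0$. By \eqref{eq:load}, its size satisfies
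\begin{equation}\label{eq:size}
k_{e,n}+3\le w(c_e-\delta/2).
\end{equation}
The buffer of $e$ has $M=2d+2$ slots of $w$ packets, and block $(e,n)$ uses slot $n\bmod M$. A packet stays in its slot until the block that carries it over the next link is complete. Block $(e,n)$ is \emph{enabled} once all of the following hold:
\begin{itemize}
\item[1.] The time is at least $nw$, and block $(e,n-1)$ is complete.
\item[2.] The blocks that carry its packets over their previous links are complete.
\item[3.] The blocks that carry the packets of $(e,n-M)$ over their next links are complete.
\end{itemize}
Conditions on nonexistent blocks are void. By Theorem~\ref{thm:table}(c), packets that start on $e$ have been generated by time $nw$. Condition 3 ensures that the slot is free.

The tail of $e$ sends all-zero packets until conditions 1 and 2 hold, and then sends all-one packets. The head acknowledges the first all-one packet that it receives once condition 3 holds. The tail then sends uniformly random binary combinations of the block, using shared coefficients. The head stores the innovative combinations. When it has $k_{e,n}$ of them, it decodes and acknowledges, and the block is complete.

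\emph{Step 2: Service times.} Let $S_{e,n}$ be the time from enabling to completion. Distinct blocks use fresh transmissions, so these times are independent. Each is a sum of independent geometric variables with success probabilities $c_e$ and $c_e(1-2^{-i})$ for $1\le i\le k_{e,n}$. Thus $\Ex S_{e,n}\le(k_{e,n}+3)/c_e$. A centered geometric variable with success probability $p$ has log moment generating function $O(\lambda^2/p^2)$ for $|\lambda|\le p/4$. With $X_{e,n}=S_{e,n}-w$, it follows from \eqref{eq:size} that
\begin{equation}\label{eq:mgf}
\Ex X_{e,n}\le-\frac{\delta w}{2c_e},\qquad
\log\Ex e^{\lambda(X_{e,n}-\Ex X_{e,n})}\le\frac{C_1\lambda^2w}{c_e}\quad\text{for }|\lambda|\le\frac{c_e}{8},
\end{equation}
where $C_1\ge1$. Put $\theta=\delta/(16C_1)$. Then $\theta w$ lies between two positive absolute constants, and
\begin{equation}\label{eq:drift}
\Ex e^{\theta X_{e,n}}\le e^{-\theta\delta w/4}.
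\end{equation}

\emph{Step 3: Chains.} Let $P(e,n)$ be the set of blocks whose completion is required by conditions 2 and 3. It has at most $2w$ members, all on links that share a node with $e$. By Theorem~\ref{thm:table}(a) and the choice of $M$, every $(e',n')\in P(e,n)$ has $d\le n-n'\le d+2$. Thus a block waits only for blocks of earlier frames, and there is no deadlock. Write the completion time of $(e,n)$ as $(n+1)w+\Lambda_{e,n}$. Then
\[
\Lambda_{e,n}\le X_{e,n}+\max\Big\{0,\ \Lambda_{e,n-1},\ \max_{(e',n')\in P(e,n)}\Lambda_{e',n'}-(d-1)w\Big\}.
\]
A \emph{run} is a nonempty interval $[a,b]$ of frames on one link. A \emph{chain} from $(e,n)$ is a sequence of runs $(e_i,[a_i,b_i])$, $1\le i\le k$, with $(e_1,b_1)=(e,n)$ and $(e_{i+1},b_{i+1})\in P(e_i,a_i)$. Its runs are disjoint, because the frames decrease. Iterating the recursion gives
\begin{equation}\label{eq:chain}
\Lambda_{e,n}\le\max_{\text{chains}}\Big(\sum_{i=1}^k\sum_{t=a_i}^{b_i}X_{e_i,t}-(k-1)(d-1)w\Big).
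\end{equation}

\emph{Step 4: Summing over chains.} Divide the frames into consecutive groups of $G=\lceil c_*/\delta\rceil\le2c_*/\delta$. The \emph{type} of a run consists of its link and the groups that contain its two ends. Its \emph{span} $g\ge0$ is the difference between the indices of these groups. Let $Y$ be the largest sum of the variables $X_{e,t}$ over a run of a given type.

Within one group on link $e$, let $Z_t$ be the partial sums of the centered variables, and let $R=\max_{0\le t\le G}|Z_t|$. Apply Doob's $L^2$ inequality to the submartingales $e^{\pm\theta Z_t}$. Since $2\theta\le c_e/8$, \eqref{eq:mgf} gives
\[
\Ex e^{2\theta R}\le8\exp(4C_1\theta^2Gw/c_e)\le C_2 .
\]
The means are negative, so any interval within the group has sum at most $2R$. Hence $\Ex e^{\theta Y}\le C_2$ when $g=0$. When $g\ge1$, the two end groups and the $g-1$ full groups are independent. By \eqref{eq:drift} and $\delta G\ge c_*$,
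\[
\Ex e^{\theta Y}\le C_2^2\,e^{-(g-1)\theta wc_*/4}.
\]
The sum of these bounds over $g\ge0$ is at most $C_3/c_*$.

Given the type of run $i$ in a chain, there are at most $\min\{2\Delta,2wG\}$ choices for $e_{i+1}$, and at most three choices for the group of $b_{i+1}$. Put $B=6\min\{\Delta,wG\}$. Sum over sequences of types in \eqref{eq:chain}, and apply Lemma~\ref{lem:bk} to each sequence. This yields
\[
\Ex e^{\theta\Lambda_{e,n}}\le\sum_{k\ge1}\Big(\frac{C_3}{c_*}\Big)^k\big(Be^{-\theta(d-1)w}\big)^{k-1}.
\]
Let $d$ be the least positive integer with $e^{\theta(d-1)w}\ge2C_3B/c_*$. Since $B/c_*=O(\min\{\Delta/c_*,\delta^{-2}\})$, we have $d=O(\log(2\Gamma))$. So $m=Mw$ is as claimed, and $\Ex e^{\theta\Lambda_{e,n}}\le2C_3/c_*\le2C_3\Gamma$ for every block.

Finally, let $(e,n)$ be the last block that carries a given packet of flow $f$. By Theorem~\ref{thm:table}(c), the delay of the packet is at most $1/r_f+C_0w(dh_f+1)+\Lambda_{e,n}$. Markov's inequality completes the proof.
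\end{IEEEproof}

\section{Computation of Network Parameters without Feedback}\label{sec:nofb}

Without feedback, we protect each frame on each link by a block code. Its failure probability is small but fixed, so on a sufficiently long path almost every thread is affected. We therefore encode a \emph{generation} of source packets into a bundle that repairs itself as it travels, although no node needs to hold more than a few of its threads per buffer.

\begin{thm}\label{thm:nofb}
Assume \eqref{eq:load}. There is a buffer size
\[
m\le C\delta^{-2}\log(1/\delta)
\]
such that, for every $0<\eta\le1/4$, the following holds for a protocol with no feedback and no headers. Each flow $f$ is carried at rate $r_f$ in generations of at most $N_f$ packets. Each generation is decoded correctly with probability at least $1-\eta$. The delay of each packet is at most
\[
2N_f/r_f+Cm(h_f+N_f^8).
\]
Here $\log N_f\le CI_f\big(I_f+\log(1/\delta)\big)$, where $I_f=\lceil\log_2\log_2(h_f/\eta)\rceil$.

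The same holds if the links are independent discrete memoryless channels. In that case a packet is one bit, $c_e$ is the Shannon capacity of $e$, and $C$ depends only on the largest alphabet size.
\end{thm}

For fixed $\delta$, we have $N_f=(h_f/\eta)^{o(1)}$. So, for fixed $\delta$, $r_f$ and $\eta$, the delay is still linear in the number of hops.

The code uses known ideas from fault-tolerant computation: iterated parity checks \cite{Elias}, restoration by majority \cite{vN}, hierarchically sparse errors \cite{Gacs,AB}, and growing component codes that keep the rate bounded below \cite{Elias,YK}. We arrange them so that the repair circuit is a slow bundle.

\subsection{The Code and Its Repair Cycle}

The majority of seven bits can be computed by a circuit of three-input majority gates with no constants. Indeed, every monotone Boolean function satisfies
\[
F(x,y,z,\cdot)=\Maj\big(F(x,x,z,\cdot),\,F(x,y,y,\cdot),\,F(z,y,z,\cdot)\big).
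\]
Identifying variables preserves monotonicity and self-duality, and a monotone self-dual function of at most two variables equals one of them. Fix such a circuit, and let $z_0$ be seven plus its number of gates. For a large constant $C_4\ge 4(7+z_0)$ and $i\ge1$, put
\[
a_i=\lceil C_42^i/\delta\rceil,\qquad n_i=a_i^7+z_0,\qquad \nu_0=1,\qquad \nu_i=n_1\cdots n_i .
\]

A \emph{level-0 lane} is one thread. A \emph{level-$i$ lane} consists of $n_i$ lanes of level $i-1$, called its \emph{sublanes}, and so has $\nu_i$ threads. Of these sublanes, $a_i^7$ are \emph{data} sublanes, indexed by the grid $\{1,\ldots,a_i\}^7$. The other $z_0$ are \emph{scratch} sublanes.

Let $\mathcal C_0$ be the set of all packets. The contents of a level-$i$ lane belong to $\mathcal C_i$ if each data sublane holds a word of $\mathcal C_{i-1}$, the data sublanes on every axis-parallel line add up to zero, and the scratch sublanes are zero. The code $\mathcal C_i$ is linear and carries $K_i=\prod_{j\le i}(a_j-1)^7$ packets. Its rate satisfies
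\begin{equation}\label{eq:rate}
\frac{K_i}{\nu_i}\ge1-\sum_{j\ge1}\frac{7+z_0}{a_j}\ge1-\frac{(7+z_0)\delta}{C_4}.
\end{equation}

A \emph{level-$i$ operation} overwrites one sublane of a level-$i$ lane. The new value is zero, a copy of a sublane, the sum of two sublanes, or the bitwise majority of three sublanes. The operation acts separately on each thread position, so it consists of disjoint gates with at most four threads each. To \emph{repair} a data sublane $v$, perform the following operations:
\begin{itemize}
\item[1.] For each of the seven lines through $v$, reset a scratch sublane to zero, and add to it the other data sublanes of that line, one at a time.
\item[2.] Evaluate the majority circuit on these seven sums, using one further scratch sublane for each of its gates.
\item[3.] Copy the output into $v$.
\end{itemize}
A \emph{sweep} repairs every data sublane once.

A \emph{level-0 cycle} forwards a thread over $\nu_1^{12}$ hops. A \emph{level-$i$ cycle} consists of $n_{i+1}^{12}$ steps. Each step performs at most one level-$i$ operation, and then runs a level-$(i-1)$ cycle, called a \emph{subcycle}, on every sublane. The first step has no operation. The following steps perform two sweeps and then reset all scratch sublanes. This takes at most $2a_i^7(7a_i+z_0+1)+z_0<n_{i+1}^{12}$ operations, and the remaining steps have none. A level-$i$ cycle thus covers $\nu_{i+1}^{12}$ hops.

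\begin{lem}\label{lem:slow}
A level-$I$ lane that runs consecutive level-$I$ cycles is a slow bundle.
\end{lem}

\begin{IEEEproof}
Level-$i$ operations occur only after hops whose index is a multiple of $\nu_i^{12}$ but not of $\nu_{i+1}^{12}$. Consider an interval of $L$ hops, and let $i\le I$ be the largest index with $\nu_i^{12}\le L$. If $i=I$, the whole bundle has at most $L^{1/12}$ threads. Otherwise, at most one hop in the interval has operations of level above $i$. These operations join the level-$i$ lanes in disjoint groups of at most four. All other operations stay inside level-$i$ lanes. So each component has at most $4\nu_i\le4L^{1/12}$ threads.
\end{IEEEproof}

\subsection{Propagation of Errors}

Suppose that some crossings are \emph{faulty}, and may change their packets arbitrarily. A level-0 cycle is \emph{bad} if it contains a faulty crossing. A level-$i$ cycle is bad if at least two of its subcycles are bad. Other cycles are \emph{good}.

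Two possible contents of a level-0 lane are \emph{$(0,t)$-close} if they are equal. Two contents of a level-$i$ lane are \emph{$(i,t)$-close} if they are $(i-1,t)$-close in all but at most $t$ sublanes. This depends only on the set of threads in which they differ, and we call such a set \emph{$(i,t)$-sparse}. Subsets of sparse sets are sparse. By induction, the union of two $(i,1)$-sparse sets is $(i,2)$-sparse.

\begin{lem}\label{lem:repair}
If a lane is $(i,2)$-close to $y\in\mathcal C_i$ at the start of a good level-$i$ cycle, then it is $(i,1)$-close to $y$ at the end.
\end{lem}

\begin{IEEEproof}
First consider the \emph{reference run}, which starts at $y$ and has no faults. By induction on the level, its subcycles return every word of $\mathcal C_{i-1}$ unchanged. In each repair, all seven sums equal the sublane being repaired, so each majority gate has equal inputs. Thus every sublane holds a word of $\mathcal C_{i-1}$ after each operation, and the reference run ends at $y$.

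We now prove the lemma by induction. The case $i=0$ is immediate. For $i\ge1$, call a sublane \emph{sound} after a step if it is $(i-1,1)$-close to its value in the reference run. Suppose that its subcycle in that step is good. By the induction hypothesis, it is sound after the step in each of these cases:
\begin{itemize}
\item it was sound and is not overwritten;
\item it is reset, or receives a copy of a sound sublane;
\item it receives the sum of two sound sublanes, or a majority with at least two sound inputs.
\end{itemize}
In the last case, its errors just after the operation lie in the union of the error sets of two sound inputs. They therefore form an $(i-1,2)$-sparse set.

The cycle has at most one bad subcycle, which we say \emph{hits} the sublane on which it runs. After the first step, at most two sublanes are unsound, apart from one that may have been hit.

Consider a repair of $v$ during which at most three other data sublanes are unsound, and in which neither $v$ nor a scratch sublane is hit. Each scratch sublane is overwritten before it is read. The seven lines meet only at $v$, so at least four of the sums are sound. Evaluating the majority circuit on the indicators of soundness shows that its output is sound. Hence $v$ ends sound.

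It follows, by induction over the repairs, that the bad subcycle adds at most one unsound data sublane. This is the sublane that it hits or, if it hits a scratch sublane, the sublane under repair. So there are never more than three unsound data sublanes, and every repair that does not contain the bad subcycle succeeds.

If there is no bad subcycle, or if it precedes the second sweep, then all sublanes are sound at the end. Otherwise all data sublanes are sound after the first sweep. A bad subcycle in the second sweep leaves at most one data sublane unsound, and the scratch sublanes are then reset. A bad subcycle after the second sweep can leave only the sublane that it hits unsound. In every case, at most one sublane is unsound at the end.
\end{IEEEproof}

\subsection{Buffer Size, Reliability and Delay}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nofb}]
For general channels, the constants below may depend on the largest alphabet size.

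\emph{Step 1: Link codes.} Let a frame have $w=\lceil C_5\delta^{-2}\log(1/\delta)\rceil$ epochs. Each link has a code of length $w$ that carries $\lfloor w(c_e-\delta/2)\rfloor$ packets with maximal error probability at most
\[
p=4e^{-\alpha\delta^2w},
\]
where $\alpha>0$ is a constant. For an erasure link, take a random binary generator matrix. Fewer than $w(c_e-\delta/4)$ packets arrive with probability at most $e^{-\delta^2w/8}$. If at least that many arrive, their columns fail to have full rank with probability at most $2^{-\delta w/4}$. Fix a matrix that is as good as the average. For a general channel, use the random coding bound, whose exponent is at least a constant times the squared gap to capacity \cite[Ch.~5 and Problem~5.23]{Gallager}. The decoder always outputs a guess.

\emph{Step 2: The protocol.} For flow $f$, write $I=I_f$. Its bundle is a level-$I$ lane that runs consecutive cycles, so $N_f=\nu_I$. Since $\log n_i=O(i+\log(1/\delta))$, this satisfies the stated bound. By Lemma~\ref{lem:slow}, we may apply Theorem~\ref{thm:table} with $d=1$ and $s_f=K_I/(wr_f)$. Copy $k\ge1$ carries the source packets $(k-1)K_I,\ldots,kK_I-1$, encoded by $\mathcal C_I$. Copy 0 is unused. By Theorem~\ref{thm:table}(c), these packets exist before any thread of the copy leaves. Also, the whole bundle arrives within $2K_I/r_f+C_0w(h_f+N_f^8)$ epochs after the first of them is generated.

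If $C_4$ is large enough, \eqref{eq:load} and \eqref{eq:rate} give $\sum_fN_f/s_f\le w(c_e-3\delta/4)$ on each link. If $C_5$ is large enough, then $C_0\le\delta w/4$. By Theorem~\ref{thm:table}(d), the threads of each frame therefore fit into the link code. Unused positions are filled with zeros.

At the end of a frame, the head decodes and performs the gates prescribed for that hop. The timetable identifies each packet, so no header is needed. Every decoded packet leaves within the next three frames. The buffer thus holds three decoded blocks and the channel outputs of the current frame, including erasure marks. So we can take $m=\Theta(w)$, independently of $\eta$.

\emph{Step 3: Probability of a bad cycle.} Call a crossing faulty if the link decoder makes an error in its frame. The input of a link in a frame is determined by the data and by earlier frames. By successive conditioning, any $t$ specified pairs of a link and a frame all have errors with probability at most $p^t$. By the second part of Theorem~\ref{thm:table}(d), any $t$ crossings of one bundle occupy at least $t/C_0$ such pairs. They are therefore all faulty with probability at most $q^t$, where $q=p^{1/C_0}<1$.

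A \emph{witness} for a level-0 cycle is one of its crossings. A witness for a level-$i$ cycle is the union of witnesses for two different subcycles. It has exactly $2^i$ crossings, and a bad cycle has a witness whose crossings are all faulty. The number $W_i$ of possible witnesses satisfies $W_0=n_1^{12}$ and $W_i\le(n_{i+1}^{13}W_{i-1})^2$. Hence
\[
2^{-i}\log W_i\le12\log n_1+13\sum_{j\ge1}2^{1-j}\log n_{j+1}\le C_6\log(1/\delta),
\]
where $C_6$ does not depend on $C_5$. Choose $C_5$ so large that $\delta^{-C_6}q\le1/2$. Then a level-$i$ cycle is bad with probability at most $W_iq^{2^i}\le2^{-2^i}$.

\emph{Step 4: Decoding.} If the path ends in the middle of a cycle, the sink finishes that cycle internally, without faults. There are at most $h_f$ cycles of level $I$. So all of them are good, except with probability at most $h_f2^{-2^I}\le\eta$. In that case Lemma~\ref{lem:repair} shows that the sink holds a word that is $(I,1)$-close to the transmitted codeword.

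This codeword is unique. For $i\ge1$, a nonzero word of $\mathcal C_i$ has at least $2^7$ nonzero data sublanes, each in $\mathcal C_{i-1}$. By induction, its support is not $(i,2)$-sparse. Thus two different codewords cannot both be $(I,1)$-close to the same word, and the sink decodes correctly.
\end{IEEEproof}

\section{Discussion of Results}\label{sec:disc}

For bounded degrees and erasure probabilities bounded away from one, Theorem~\ref{thm:fb} and Section~\ref{sec:limits} determine the worst-case trade-off between throughput, buffer size and delay up to constant factors. A network with any number of unicast flows needs the same order of memory per link as a single flow on two hops. For unrestricted erasure networks, our upper and lower bounds differ by a factor of $\log(1/\delta)$. Without feedback, we prove no lower bound beyond $\Omega(1/\delta)$.

The benchmark throughout is the multicommodity flow region. We make no claim about the additional rates that coding across sessions can reach in some networks, or about multicast. The timetable is computed centrally, and its description may grow with the network. The constants are large, particularly in Theorem~\ref{thm:nofb}. It would be of interest to know whether an online, distributed protocol can work with buffers that depend on $\delta$ alone.

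\end{document}
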